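# Dynamic panel data with unstable and anticipating slopes: confidence bands and minimax rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu (2017) builds confidence bands for a path of date-specific slopes in a panel with interactive fixed effects, and notes that the path may be unrestricted and may depend on the data. When the regressor is a lagged outcome, the path also generates the regressor. The assumptions on the regressor then limit both the size of the slopes and their dependence on the shocks. We ask what can be learned without these limits.

In a panel vector autoregression with $n$ units and independent sub-Gaussian shocks, we regress each cross section on many of its own lags. Ordinary robust standard errors then give an asymptotically exact simultaneous band for stable, unit-root and explosive paths. The slopes may anticipate future shocks, provided that enough lags are used. The loadings are unrestricted, the factors must have small leverage, and the band omits roughly the first $\sqrt n$ dates.

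We also find the minimax rate in the scalar Gaussian model with unknown date-specific variances and evenly spread factors. If the slopes can see $\ell$ periods ahead, the rate at date $t$ is $t^{-1}+(n-m)^{-1/2}$, where $m=\min\{\ell+1,t-1\}$. The minimax error is infinite once $m\ge n$.

**Key words:** dynamic panels, time-varying slopes, interactive fixed effects, explosive roots, lag augmentation, minimax rates

## 1 Introduction

Persistence in economic panels changes over time. Regional house prices revert to the mean in some years and accelerate in others. The degree of persistence may itself respond to shocks that have occurred or are expected. A model that leaves such changes unrestricted is

$$y_{i,t}=\beta_ty_{i,t-1}+L_i'F_t+u_{i,t},\qquad i\le n,\ t\le T.\tag{1.1}$$

Zhu (2017) gives simultaneous inference on date-specific slopes in a general panel regression, and (1.1) is Example 2.1 of that paper. Remark 3.3 there explains that the slopes may be arbitrarily correlated with the data, because they cancel from the estimation error.

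The remark and the example do not combine freely. In (1.1) the earlier slopes build the regressor, so every condition on the regressor is a condition on the path. The example takes $\sup_t|\beta_t|<1$, which excludes unit roots and bubbles. Slopes that depend on the shocks generally violate the required independence across units. Appendix A shows that one period of foresight can drive the coverage of the efficient band to zero, even when the slopes are small and there are no fixed effects.

We therefore ask how well the path can be learned when it may be unstable and may depend on past, present and future shocks. The answer has three parts.

First, least squares on many lags gives a valid band. Conditioning on earlier outcomes removes the earlier slopes from the regressor, and it also absorbs the fixed effects. With independent sub-Gaussian shocks, factors of small leverage and a suitable lag length, White standard errors give asymptotically exact simultaneous coverage (Theorem 3.2). Nothing is assumed about factor strength, and the number of factors is not an input. For paths without foresight, skipping the most recent lags recovers Zhu's standard errors in the stable example and gives shorter intervals during persistent episodes.

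Second, instability costs the early dates. With unknown date-specific variances, no estimator has worst-case error of smaller order than $1/t$ at date $t$, however large $n$ and $T$ are (Proposition 3.1). Thus the omission of about $\sqrt n$ dates from our band is necessary, up to logarithms.

Third, each period of foresight costs one cross-sectional unit. In the scalar Gaussian model with evenly spread factors, the minimax rate with $\ell$ periods of foresight is

$$\frac1t+\frac1{\sqrt{n-m}},\qquad m=\min\{\ell+1,t-1\},$$

and the minimax error is infinite if $m\ge n$ (Theorem 3.3). With unit variances and no fixed effects, least squares on $m+1$ lags is exactly minimax in finite samples.

These results do not nest Zhu's. That paper allows general regressors, mixing idiosyncratic terms and heavier tails, and it covers every date of a stable path.

### Related literature

Time-varying slopes with interactive effects are also studied by Li et al. (2016), Chernozhukov et al. (2018) and Wang et al. (2024). To our knowledge, this literature places moment or weak dependence conditions on the regressors that explosive paths violate. Holtz-Eakin et al. (1988) estimate date-specific autoregressive coefficients for fixed $T$ under a rank condition. For constant coefficients, Norkutė and Westerlund (2021) treat roots near one, Zhu (2019) and Armstrong et al. (2022) treat weak factors, and Andrews et al. (2026) obtain uniformly valid intervals in short panels with additive effects. We know of no earlier band that is valid over all autoregressive paths, and of no minimax theory for anticipating slopes.

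Our estimator joins two known ideas. One is lag augmentation, which makes time series inference insensitive to persistence (Toda and Yamamoto, 1995; Dolado and Lütkepohl, 1996; Montiel Olea and Plagborg-Møller, 2021). The other is that many lagged outcomes can control for latent factors (Abadie et al., 2010; Arkhangelsky and Hirshberg, 2023).

The lower bounds also use classical ingredients. The $1/t$ bound rests on the Markov property of a random walk with Gaussian drift; see Alvarez and Arellano (2022) for related identification problems at a unit root. Theorem 3.4 uses greedy signs, as in vector balancing (Spencer, 1977). Appendix A is a selection effect of the kind studied by Berk et al. (2013).

### Organization of the paper and notations

Section 2 states the model, Section 3 the results and Section 4 two uses of the band. Section 5 concludes. All proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\circ$ for the entrywise product, $\Phi$ for the standard normal distribution function and $\Lambda=\log(nT)$. The annihilator of some matrices is the projection on the orthogonal complement of their columns. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on the constants in the assumptions. Limits are taken as $n\to\infty$ along arbitrary sequences of models satisfying the assumptions, so they are uniform over such models. "Wpa1" means with probability approaching one.

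## 2 Model Setup and Assumptions

We observe $W_0,\ldots,W_T\in\mathbb R^{n\times d}$, with $d$ fixed, where

$$W_t=W_{t-1}B_t+E_t,\qquad E_t=LF_t+U_t.\tag{2.1}$$

Here $B_t\in\mathbb R^{d\times d}$, $L\in\mathbb R^{n\times r}$ and $F_t\in\mathbb R^{r\times d}$. Let $y_t,\beta_t,\alpha_t,u_t,e_t$ be the first columns of $W_t,B_t,LF_t,U_t,E_t$. The equation of interest is

$$y_t=W_{t-1}\beta_t+\alpha_t+u_t,$$

which is (1.1) when $d=1$.

**Assumption 1.** *For a constant $b_*$ and a filtration $(\mathcal F_t)_{t=0}^T$:*

*(i) $L$, $F_1,\ldots,F_T$ and $W_0$ are nonrandom.*

*(ii) $U_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.*

*(iii) The rows $U_{i,t}$ of $U_t$ are independent with mean zero. They satisfy $\operatorname{Var}(U_{i,t})\succeq b_*^{-1}I_d$ and $\mathbb E\exp(g'U_{i,t})\le\exp(b_*\|g\|^2)$ for all $g\in\mathbb R^d$.*

Random loadings, factors and initial values that are independent of the shocks are covered by conditioning. The variances may differ across units and dates.

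**Definition 2.1.** The path has *foresight* $\ell\in\{0,1,\ldots,\infty\}$ if $B_t$ is $\mathcal F_{\min\{t+\ell,T\}}$-measurable for every $t$.

Foresight zero includes all nonrandom paths and all feedback from current and past shocks. Foresight $\infty$ allows any dependence on the shocks, as in Zhu's Remark 3.3.

**Example 2.1.** Let $y_{i,t}$ be a regional house price. If momentum $\beta_t$ is a function of past national prices, then $\ell=0$. If it also responds to local shocks that are announced four quarters before they take effect, then $\ell=4$.

## 3 Main Results

### 3.1 Identification strategy

Let $\mathcal T$ be the set of dates of interest. For each $t\in\mathcal T$, choose nonrandom integers $1\le k_t<p_t\le t$. We often drop their subscripts.

**Algorithm 1.** *Regress $y_t$ on $W_{t-1}$ and the controls $W_{t-k-1},\ldots,W_{t-p}$ by least squares across units. Let $\hat\beta_t$ be the coefficient on $W_{t-1}$ and $\hat u_t$ the residual vector.*

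For $k=1$ this is an autoregression with $p$ lags. A larger $k$ leaves out lags $2,\ldots,k$.

Define the window $\mathcal S_t=\{t-p+1,\ldots,t-k-1\}$ and put $\mathbf E=[E_{t-1},\ldots,E_{t-k}]$. Let $\Gamma_t\in\mathbb R^{kd\times d}$ stack the matrices $\Gamma_{t,0}=I_d$ and $\Gamma_{t,j}=B_{t-j}\cdots B_{t-1}$ for $1\le j<k$. Let $M$ be the annihilator of the controls.

**Lemma 3.1.** *$M$ is also the annihilator of $W_{t-p}$ and $\{E_s:s\in\mathcal S_t\}$, and $MW_{t-1}=M\mathbf E\Gamma_t$. If this matrix has full column rank, then*

$$\hat\beta_t-\beta_t=(\Gamma_t'\mathbf E'M\mathbf E\Gamma_t)^{-1}\Gamma_t'\mathbf E'Me_t.\tag{3.1}$$

When $k=1$ and $p=t$, no slope appears on the right side of (3.1). The estimation error is then the same for every path, realization by realization.

The controls also absorb the fixed effects. Let $h_t\in[0,\infty]$ be the smallest number such that each column $f$ of $F_{t-k},\ldots,F_t$ can be written as

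$$f=\sum_{s\in\mathcal S_t}F_sw_s\qquad\text{with}\qquad\sum_{s\in\mathcal S_t}\|w_s\|^2\le h_t.\tag{3.2}$$

When $\sum_{s\in\mathcal S_t}F_sF_s'$ is invertible, $h_t$ is the largest of the leverages $f'(\sum_{s\in\mathcal S_t}F_sF_s')^{-1}f$. Since $ME_s=0$ on the window,

$$MLf=-M\sum_{s\in\mathcal S_t}U_sw_s.$$

The right side has norm of order at most $\sqrt{nh_t}$, whatever $L$ is.

For an integer $K$, call the factors *$K$-regular* if the following holds for every set $\mathcal S$ of at least $K$ consecutive dates: each column of each $F_s$ has a representation (3.2) on $\mathcal S$ with bound $K/|\mathcal S|$. Individual effects and individual seasonal effects are regular. Regular factors have $h_t\le K/(p-k-1)$ whenever $p-k-1\ge K$.

### 3.2 Estimation of β

**Assumption 2.** *One of the following holds.*

*(a) The path has foresight zero.*

*(b) The path has foresight $\ell$, and $k_t=1$ and $p_t\ge\min\{\ell+2,t\}$ for all $t\in\mathcal T$.*

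*(c) The foresight is arbitrary, $k_t=1$ for all $t\in\mathcal T$, and $\max_s\|B_s\|\le c_*$ for a constant $c_*<1$. In addition, $\|W_0\|+\max_s\|LF_s\|\le(nT)^{b_*}$.*

Cases (a) and (b) put no bound on the slopes, the loadings or the initial value.

**Theorem 3.1** (Uniform estimation). *Let Assumptions 1 and 2 hold. Suppose that $dp_t\le(1-\kappa)n$ for a constant $\kappa>0$ and that $\max_{t\in\mathcal T}k_t(h_t+\Lambda/n)\to0$. Then wpa1, for all $t\in\mathcal T$,*

$$\|\hat\beta_t-\beta_t\|\le\|\Gamma_t(\hat\beta_t-\beta_t)\|\lesssim\sqrt{\Lambda/n}+\sqrt{k_t}\,h_t.$$

### 3.3 Inference on β

Fix a nonzero $a\in\mathbb R^d$ and a level $\eta\in(0,1)$. Let $N=|\mathcal T|$.

**Algorithm 2.** *Carry out the following steps.*

1. *For each $t\in\mathcal T$, compute the White standard error of $a'\hat\beta_t$,*
$$\hat s_t=\big\|\{MW_{t-1}(W_{t-1}'MW_{t-1})^{-1}a\}\circ\hat u_t\big\|.$$
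2. *Let $x_N$ solve $(2\Phi(x_N)-1)^N=1-\eta$.*
3. *Report the intervals $a'\hat\beta_t\pm x_N\hat s_t$ for $t\in\mathcal T$.*

**Theorem 3.2** (Simultaneous inference). *Let Assumptions 1 and 2 hold, and suppose that*

$$\max_{t\in\mathcal T}\left(\frac{p_t\Lambda^4}{n}+nk_th_t^2\Lambda^2\right)\to0.\tag{3.3}$$

*(1) $\mathbb P\big(|a'(\hat\beta_t-\beta_t)|\le x_N\hat s_t\text{ for all }t\in\mathcal T\big)\to1-\eta$.*

*(2) Wpa1, $n\hat s_t^2\asymp a'(\Gamma_t'\Gamma_t)^{-1}a\le\|a\|^2$ for all $t\in\mathcal T$. If $d=1$, $a=1$ and all shocks have the same variance, then*

$$\max_{t\in\mathcal T}\Big|n\hat s_t^2\sum_{j<k_t}\Gamma_{t,j}^2-1\Big|=o_P(1).$$

**Remark 3.1** (Lag length). Suppose that the factors are $K$-regular and that $T$ grows at most polynomially in $n$. Then (3.3) holds on the dates $t\ge\sqrt n\Lambda^2$ with $p_t=\min\{t,\lceil n^{3/4}\rceil\}$ and any $k_t\le\lceil\Lambda\rceil$. With $k_t=1$, the band is valid for all paths with foresight at most $n^{3/4}-2$. Zhu's requirement that $T$ grow more slowly than $n^2$ is not needed.

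**Remark 3.2** (Width). In the setting of Remark 3.1, take $d=1$, a common variance and foresight zero.

- If $\sup_s|\beta_s|\le c_*<1$ and $k_t\to\infty$, then $n\hat s_t^2$ is asymptotic to $(\sum_{j\ge0}\Gamma_{t,j}^2)^{-1}$. This is Zhu's asymptotic variance.
- If the last $k_t$ slopes before date $t$ are at least $b>1$, then $\hat s_t\lesssim b^{1-k_t}/\sqrt n$.
- On the dates $\sqrt n\Lambda^2\le t\le n/\Lambda^5$, condition (3.3) also allows $p_t=t$ and $k_t=\lfloor t^2/(n\Lambda^3)\rfloor$. At a unit root the half-width is then $O_P(\Lambda^2/t)$. Proposition 3.1 shows that this is optimal up to the logarithm among intervals that remain valid under date-specific variances.

### 3.4 What instability and foresight cost

In this subsection $d=1$ and $u_t\sim N(0,\sigma_t^2I_n)$.

**Proposition 3.1.** *Let $y_0=0$, $\theta\ge1$ and $\omega_t=1/(\theta+t-1)$.*

*(1) For all $n$ and $T$, the following two models give the panel the same distribution.*

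- *Model A has $\beta_t=\sigma_t^2=F_t=1$ and i.i.d. loadings $L_i\sim N(0,1/\theta)$.*
- *Model B has $\beta_t=\sigma_t^2=1+\omega_t$ and no fixed effects.*

*(2) For even $T\ge4$, there are two observationally equivalent models whose slopes at date 2 differ by $1/(\theta+1)$. Each has exactly one factor, with $T^{-1}\sum_tF_t^2=1/2$ and i.i.d. $L_i\sim N(0,1/\theta)$. Each has variances in $[1,2]$ and a nonrandom path in $[0,1+1/\theta]$.*

By part (1) with $\theta=1$, an interval with coverage $1-\eta$ in both models has length at least $1/t$ with probability at least $1-2\eta$. By part (2), no estimator is uniformly consistent for the whole path once the slopes may exceed one by a fixed amount and the variances may change. This holds even when there is known to be exactly one strong factor.

Fix $K\ge1$ and $\eta\in(0,1/2)$. Let $\mathcal P(\ell)$ be the class of these Gaussian models that satisfy Assumption 1(i)–(ii) and have $\sigma_s^2\in[1,2]$, $K$-regular factors and foresight $\ell$. For a class $\mathcal P$, define the minimax error

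$$\mathfrak R_t(\mathcal P)=\inf\Big\{x:\ \text{some estimator }\check\beta_t\text{ has }\sup_{\mathcal P}\mathbb P(|\check\beta_t-\beta_t|>x)\le\eta\Big\}.$$

The estimator may use the entire panel, including the dates after $t$.

**Theorem 3.3** (Minimax rate). *Let $n\ge2K+4$, $K+2\le t\le T$ and $m=\min\{\ell+1,t-1\}$.*

*(1) If $m<n$, then, with constants depending only on $K$ and $\eta$,*

$$\mathfrak R_t(\mathcal P(\ell))\asymp\frac1t+\frac1{\sqrt{n-m}}.$$

*Algorithm 1 attains this rate with $k=1$ and $p=\min\{t,\max(\ell+2,\lceil n/2\rceil)\}$.*

*(2) If $m\ge n$, then $\mathfrak R_t(\mathcal P(\ell))=\infty$.*

*(3) Let $m<n$ and let $\mathcal P_0(\ell)$ be the subclass with $L=0$ and all $\sigma_s=1$. For every $x>0$,*

$$\inf_{\check\beta_t}\sup_{\mathcal P_0(\ell)}\mathbb P(|\check\beta_t-\beta_t|>x)=\mathbb P\big(|\mathsf t_{n-m}|>x\sqrt{n-m}\big),$$

*where $\mathsf t_\nu$ is Student's $t$ with $\nu$ degrees of freedom. Algorithm 1 with $k=1$ and $p=m+1$ attains the infimum.*

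The worst path uses its foresight to make earlier shocks cancel as much of $u_{t-1}$ as possible. Only $n-m$ dimensions of variation then remain in the regressor. Those slopes can be large, but a similar loss occurs with bounded slopes.

**Theorem 3.4** (Bounded slopes). *Let $\mathcal P_1(\ell)$ be the subclass of $\mathcal P_0(\ell)$ with $\max_s|\beta_s|\le1$. There are $c>0$ and $n_0$, depending only on $\eta$, such that for $n\ge n_0$, $2\le t\le T$ and $m=\min\{\ell+1,t-1\}$,*

$$\mathfrak R_t(\mathcal P_1(\ell))\ge c\min\left\{1,\frac{(5/4)^{m/n}}{\sqrt n}\right\}.$$

Consider unlimited foresight in $\mathcal P_0(\infty)$, with $T$ polynomial in $n$. If the slopes are bounded by a fixed $c_*<1$, Theorem 3.2 under Assumption 2(c) gives the root-$n$ rate at any given date $t\ge2$. If they are bounded by one, that rate is lost as $t/n\to\infty$. Consistency is lost once $t$ exceeds a constant multiple of $n\log n$.

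**Corollary 3.1.** *Let $T$ grow at most polynomially in $n$, let $\ell\le n/2$, and let $2\le t_0\le T$. The rate $\max_{t_0\le t\le T}|\check\beta_t-\beta_t|=O_P(\sqrt{n^{-1}\log n})$ is attainable uniformly over $\mathcal P(\ell)$ if and only if $t_0\gtrsim\sqrt{n/\log n}$.*

## 4 Some Inference Problems

Throughout this section, the conditions of Theorem 3.2 hold.

### 4.1 Dating explosive episodes

For $d=1$, flag date $t\in\mathcal T$ when $\hat\beta_t-x_N\hat s_t>1$. With asymptotic probability at least $1-\eta$, every flagged date has $\beta_t>1$, and every date with $\beta_t>1+2x_N\hat s_t$ is flagged. An episode may last a single period, and earlier bubbles do not affect validity. Once $N$ is fixed, the decision at date $t$ uses no later data.

Proposition 3.1 marks a limit of this exercise. No test can distinguish the mildly explosive Model B from the random walks with individual drifts in Model A.

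### 4.2 Partial inference with a persistent predictor

Let the two columns of $W_t$ be returns and dividend yields, and let $a$ select the coefficient on the lagged yield. The other three entries of $B_t$ are restricted only by Assumption 2, so the yield may have a unit or explosive root in cases (a) and (b). The two shocks may be contemporaneously correlated. The test that rejects constant predictability when no horizontal line fits inside the band has asymptotic size at most $\eta$.

## 5 Conclusion

With independent shocks and factors of small leverage, a long cross-sectional autoregression gives valid bands for unstable and anticipating slope paths. In the scalar Gaussian class it is minimax in rate. Instability costs an error of order $1/t$, and each period of foresight costs one unit of the cross section.

Two questions remain open. Our $1/t$ bound uses date-specific variances, and we do not know the rate at early dates when the variance is known to be constant. We also do not claim that Theorem 3.4 is sharp when $m\ge n$.

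# Appendix

## A An example of difficulties due to foresight

Take $d=1$, $L=0$, $y_0\ne0$ and standard normal shocks. Consider the band

$$\frac{y_{t-1}'y_t}{\|y_{t-1}\|^2}\pm\frac{x_T}{\|y_{t-1}\|},\qquad1\le t\le T.$$

With foresight zero, its standardized errors $y_{t-1}'u_t/\|y_{t-1}\|$ are i.i.d. $N(0,1)$. Its coverage is then exactly $1-\eta$.

Fix any $c>0$. For each $t$ divisible by 3, let $\beta_{t-1}$ maximize

$$\frac{|(u_{t-1}+bu_{t-2})'u_t|}{\|u_{t-1}+bu_{t-2}\|}\qquad\text{over }|b|\le c.$$

Set all other slopes to zero. This path has foresight one, and the maximum equals the absolute standardized error at date $t$.

Given $u_{t-2}$ and $u_{t-1}$, the projection of $u_t$ on their plane is standard bivariate normal. The vectors $u_{t-1}+bu_{t-2}$ sweep an angle $\phi$, which tends in probability to $2\arctan c$. With conditional probability $\phi/\pi$, the projection is parallel to one of these vectors, and the maximum then equals its length. The length is independent of the direction and exceeds $x_T$ with probability $e^{-x_T^2/2}$.

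The triples of dates are independent, so the coverage is at most

$$\big(1-\pi^{-1}e^{-x_T^2/2}\,\mathbb E\phi\big)^{\lfloor T/3\rfloor}.$$

Now $e^{-x^2/2}\ge\sqrt{2\pi}\,x(1-\Phi(x))$, $2T(1-\Phi(x_T))\ge\eta$ and $x_T\to\infty$. Hence the coverage tends to zero as $n,T\to\infty$. This does not contradict Zhu (2017), whose Assumption 1 fails for this path.

## B Proofs of theoretical results in the main text

### B.1 Proofs of Lemma 3.1 and Theorem 3.1

**Proof of Lemma 3.1.** The columns of $W_s-E_s$ lie in the column space of $W_{s-1}$. The first claim follows by induction over $s\in\mathcal S_t$. Iterating (2.1) gives

$$W_{t-1}=\mathbf E\Gamma_t+W_{t-k-1}B_{t-k}\cdots B_{t-1},$$

and $M$ annihilates the last term. The Frisch–Waugh formula gives (3.1). □

Fix $t\in\mathcal T$ and write $h=h_t$. Let $M_0$ be the annihilator of $\{E_s:s\in\mathcal S_t\}$. It does not involve the path, and it is independent of $U_{t-k},\ldots,U_t$. The difference $H=M_0-M$ is the projection on the columns of $M_0W_{t-p}$, so $H=HM_0$ and $\operatorname{rank}H\le d$. Define

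$$\mathbf U=[U_{t-1},\ldots,U_{t-k}],\qquad\mathbf A=\mathbf E-\mathbf U,\qquad R=(\Gamma_t'\Gamma_t)^{1/2},\qquad Q=\Gamma_tR^{-1},$$

$$Z=M\mathbf EQ,\qquad V=M_0\mathbf UQ,\qquad\rho=\sqrt{nh+\Lambda}.$$

Then $Q'Q=I_d$, $R\succeq I_d$ and $MW_{t-1}=ZR$. In each case of Assumption 2, $\Gamma_t$ and $V$ are $\mathcal F_{t-1}$-measurable.

In Sections B.1 and B.2 we apply Lemmas C.1 and C.2 at most $O(nT+T^2)$ times, each with failure probability at most $(nT)^{-3}$. All the resulting bounds therefore hold together, for all $t\in\mathcal T$, wpa1.

**Lemma B.1.** *Under the conditions of Theorem 3.1, wpa1:*

*(1) $\|M_0LF_s\|\lesssim\sqrt{nh}$ for $t-k\le s\le t$.*

*(2) All $kd$ singular values of $M_0\mathbf U$ are $\asymp\sqrt n$.*

*(3) $\|HU_s\|\lesssim\sqrt\Lambda$ for $t-k\le s\le t$.*

*Proof.* **Part (1).** By (3.2), $M_0Lf=-M_0\sum_sU_sw_s$. The sum has independent sub-Gaussian coordinates of scale $\sqrt h$. By Lemma C.1, its squared norm is $\lesssim h(n+\Lambda)\lesssim nh$.

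**Part (2).** We have $\operatorname{rank}M_0\ge\kappa n$ and $k+\Lambda=o(n)$. Apply Lemma C.2(1).

**Part (3).** In cases (a) and (b), $W_{t-p}$ is $\mathcal F_{t-k-1}$-measurable. Thus $H$ is independent of $U_s$, and (C.1) applies.

In case (c) we have $k=1$. Moreover, wpa1,

$$\max_j\|W_j\|\le\|W_0\|+\frac{\max_j\|E_j\|}{1-c_*}\le(nT)^C.$$

Choose $J\asymp\Lambda$ with $c_*^J(nT)^C\le1$, and put $\tau=t-p$.

If $\tau\le J$, the range of $H$ lies in the span of $M_0W_0,M_0E_1,\ldots,M_0E_\tau$. This space has dimension $O(\Lambda)$ and is independent of $U_{t-1}$ and $U_t$. Again (C.1) applies.

Suppose that $\tau>J$. Iterating (2.1) gives $W_\tau=\bar W+\Delta$. Here $\|\Delta\|\le1$, and the columns of $\bar W-E_\tau$ lie in the span of $E_{\tau-1},\ldots,E_{\tau-J+1}$. Let $M_1$ annihilate these $J-1$ matrices, together with $LF_\tau$ and $\{E_j:j\in\mathcal S_t\}$.

The projection $M_1$ is independent of $U_\tau$ and has rank at least $\kappa n/2$ for large $n$. It satisfies $M_1M_0=M_1$ and $M_1\bar W=M_1U_\tau$. By Lemma C.2(1), the smallest singular values obey

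$$s_{\min}(M_0W_\tau)\ge s_{\min}(M_1U_\tau)-1\gtrsim\sqrt n.$$

Every unit vector in the range of $H$ therefore equals $M_0W_\tau g$ for some $g$ with $\|g\|\lesssim n^{-1/2}$.

Let $\bar H$ project on the span of $M_0E_\tau,\ldots,M_0E_{\tau-J+1}$, which contains $M_0\bar Wg$. It follows that $\|(I-\bar H)H\|\lesssim n^{-1/2}$. The projection $\bar H$ has rank $O(\Lambda)$ and is independent of $U_{t-1}$ and $U_t$. Hence

$$\|HU_s\|\le\|\bar HU_s\|+Cn^{-1/2}\|U_s\|\lesssim\sqrt\Lambda.\qquad\square$$

**Lemma B.2.** *Under the conditions of Theorem 3.1, wpa1,*

$$\|Z-V\|\lesssim\sqrt k\,\rho,\qquad\|Z'e_t-V'u_t\|\lesssim\sqrt k\,\rho^2,\qquad\|V'u_t\|\lesssim\sqrt{n\Lambda},$$

*and the singular values of $Z$ and $V$ are $\asymp\sqrt n$.*

*Proof.* By Lemma B.1, the columns of $M_0\mathbf A$ and $H\mathbf E$ have norm $\lesssim\rho$. So do $M_0\alpha_t$ and $He_t$. The first bound follows from $Z-V=(M_0\mathbf A-H\mathbf E)Q$. Since $k\rho^2=o(n)$, Lemma B.1(2) then gives the claim about singular values.

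Next,

$$Z'e_t-V'u_t=Q'\big(\mathbf U'M_0\alpha_t+\mathbf A'M_0u_t+\mathbf A'M_0\alpha_t-\mathbf E'He_t\big).$$

The first two vectors in parentheses have entries $\lesssim\rho\sqrt\Lambda\le\rho^2$. This follows from (C.1), because $M_0$ is independent of $(\mathbf U,u_t)$. The last two have entries $\lesssim\rho^2$ by the Cauchy–Schwarz inequality. Each vector has $kd$ entries, which gives the second bound.

The third bound follows from (C.1), since $V$ has $d$ columns and is independent of $u_t$. □

**Proof of Theorem 3.1.** By (3.1), $R(\hat\beta_t-\beta_t)=(Z'Z)^{-1}Z'e_t$. By Lemma B.2, the norm of this vector is $\lesssim\sqrt{\Lambda/n}+\sqrt k(h+\Lambda/n)$. For large $n$, $\sqrt k\Lambda/n\le\sqrt{\Lambda/n}$. Finally, $\|g\|\le\|\Gamma_tg\|=\|Rg\|$ for every $g$. □

### B.2 Proof of Theorem 3.2

Put $\varepsilon=\rho\sqrt{k/n}$ and $\delta=\varepsilon\rho=\sqrt{nk}\,h+\Lambda\sqrt{k/n}$. By (3.3), uniformly in $t$,

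$$\delta+\sqrt{p\Lambda/n}=o(1/\Lambda).\tag{B.1}$$

In particular $\varepsilon\to0$, so the conditions of Theorem 3.1 hold.

**Step 1: replace the weights by predictable ones.** Let $\lambda=\|R^{-1}a\|$ and $a_1=R^{-1}a/\lambda$. Define

$$z=\sqrt nZ(Z'Z)^{-1}a_1,\qquad z^0=\sqrt nV(V'V)^{-1}a_1.$$

Then

$$\frac{a'(\hat\beta_t-\beta_t)}{\hat s_t}=\frac{z'e_t}{\|z\circ\hat u_t\|},\qquad n\hat s_t^2=\lambda^2\|z\circ\hat u_t\|^2.\tag{B.2}$$

Lemma B.2 gives $\|n(Z'Z)^{-1}-n(V'V)^{-1}\|\lesssim\varepsilon$. It follows that

$$\|z-z^0\|\lesssim\varepsilon,\qquad|z'e_t-z^{0\prime}u_t|\lesssim\delta+\varepsilon\sqrt\Lambda\lesssim\delta.$$

We have $\|z^0\|\asymp1$, and $z^0=M_0\mathbf Ug/\sqrt n$ for some $g$ with $\|g\|\lesssim1$. Obtain $q$ from $z^0$ by setting its $k$ largest entries in absolute value to zero. By Lemma C.2(2), $\|z^0-q\|\lesssim\sqrt{k\Lambda/n}\le\varepsilon$. No remaining entry exceeds the smallest one removed, so

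$$\|q\|\asymp1,\qquad\|q\|_\infty\lesssim\sqrt{\Lambda/n}.\tag{B.3}$$

Both $z^0$ and $q$ are $\mathcal F_{t-1}$-measurable. Applying (C.1) to $(z^0-q)'u_t$, we obtain

$$\|z-q\|\lesssim\varepsilon,\qquad|z'e_t-q'u_t|\lesssim\delta.\tag{B.4}$$

**Step 2: the standard error.** Let $P_Z$ project on the columns of $Z$. Then

$$\hat u_t-M_0u_t=M_0\alpha_t-He_t-P_Ze_t.$$

By Lemmas B.1 and B.2, this vector has norm $\lesssim\rho+\sqrt\Lambda+\delta\lesssim\rho$. By (C.1), $\|M_0u_t\|_\infty\lesssim\sqrt\Lambda$ and $\|u_t-M_0u_t\|\lesssim\sqrt{p+\Lambda}$. Thus $\|\hat u_t\|_\infty\lesssim\rho$ and $\|\hat u_t-u_t\|\lesssim\rho+\sqrt p$. Consequently,

$$\|z\circ\hat u_t-q\circ u_t\|\le\|z-q\|\,\|\hat u_t\|_\infty+\|q\|_\infty\|\hat u_t-u_t\|\lesssim\delta+\sqrt{p\Lambda/n}.\tag{B.5}$$

Lemma C.1 with the matrix $\operatorname{diag}(q_i^2)$, together with (B.3), gives

$$\|q\circ u_t\|^2=\sum_iq_i^2\,\mathbb Eu_{i,t}^2+O(\Lambda/\sqrt n)\asymp1.\tag{B.6}$$

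Since $\lambda^2=a'(\Gamma_t'\Gamma_t)^{-1}a$, the first claim of part (2) follows from (B.2), (B.5) and (B.6).

In the scalar case with common variance $\sigma^2$, Lemma C.2(1) and $p=o(n)$ give $\|V\|^2=n\sigma^2(1+o(1))$. Hence $\sigma^2\|q\|^2\to1$ uniformly in $t$. This proves the second claim.

**Step 3: coverage.** Let $\zeta_t=q'u_t/\|q\circ u_t\|$. By (C.1), $|q'u_t|\lesssim\sqrt\Lambda$. Combining this with (B.1) and (B.4)–(B.6), we find a nonrandom sequence $\xi_n=o(\Lambda^{-1/2})$ such that wpa1

$$\max_{t\in\mathcal T}\left|\frac{a'(\hat\beta_t-\beta_t)}{\hat s_t}-\zeta_t\right|\le\xi_n.\tag{B.7}$$

On the $\mathcal F_{t-1}$-measurable event where (B.3) fails, redefine $q$ to have all entries equal to $n^{-1/2}$. Then (B.3) always holds, and (B.7) still holds wpa1.

Let $x=x_N\pm\xi_n$ and $\pi_N=2(1-\Phi(x_N))$. Since $x_N=O(\sqrt\Lambda)$, we have $2(1-\Phi(x))/\pi_N\to1$. Apply Lemma C.3 conditionally on $\mathcal F_{t-1}$. By (B.3), its relative error is $O(\Lambda^{3/2}\sqrt{\Lambda/n})=o(1)$. Hence

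$$\mathbb P(|\zeta_t|>x\mid\mathcal F_{t-1})=\pi_N(1+o(1)),$$

where the $o(1)$ term has a nonrandom bound that does not depend on $t$.

Each $\zeta_t$ is $\mathcal F_t$-measurable. Conditioning successively, we get

$$\mathbb P\Big(\max_{t\in\mathcal T}|\zeta_t|\le x\Big)=\big(1-\pi_N(1+o(1))\big)^N\to1-\eta,$$

because $(1-\pi_N)^N=1-\eta$ and $N\pi_N\le-\log(1-\eta)$. Together with (B.7), this proves part (1). □

### B.3 Proofs for Section 3.4

**Proof of Proposition 3.1.** In Model A, the increments of unit $i$ are independent $N(L_i,1)$ given $L_i$. The first $t-1$ increments sum to $y_{i,t-1}$. Given the past, $L_i$ is therefore normal with mean $\omega_ty_{i,t-1}$ and variance $\omega_t$. Thus

$$y_{i,t}\mid y_{i,1},\ldots,y_{i,t-1}\sim N\big((1+\omega_t)y_{i,t-1},\,1+\omega_t\big).$$

This is the transition law of Model B. Units are independent in both models, which proves part (1).

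For part (2), set $\beta_{T/2+1}=0$ and restart the clock at that date. One model follows A on the first half and B on the second, so its factor is $F_t=\mathbf 1\{t\le T/2\}$. The other follows B and then A, so its factor is $F_t=\mathbf 1\{t>T/2\}$. In both models the two halves are independent, and each half has the law in part (1). The slopes at date 2 are $1$ and $1+\omega_2$. □

**Proof of Theorem 3.3.** Write $\nu=n-m$.

**Step 1: lower bounds.** Apply Proposition 3.1(1) with $\theta=1$, treating the law of $L$ as a prior. For $x<1/(2t)$, the events $\{|\check\beta_t-1|\le x\}$ and $\{|\check\beta_t-1-1/t|\le x\}$ are disjoint. Since $\eta<1/2$, they cannot both have probability at least $1-\eta$. Hence $\mathfrak R_t\ge1/(2t)$.

Next take $L=0$, unit variances and any $y_0\ne0$, and write $u_0=y_0$. Let $m'=\min\{m,n\}$. Regress $u_{t-1}$ on $u_{t-2},\ldots,u_{t-1-m'}$, and write the residual as

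$$\sum_{j=0}^{m'}\gamma_ju_{t-1-j},\qquad\gamma_0=1.$$

Almost surely the regressors are linearly independent and every $\gamma_j$ is nonzero. Set

$$\beta_{t-j}=\gamma_j/\gamma_{j-1}\quad(1\le j\le m'),\qquad\beta_t=b,\qquad\beta_s=0\ \text{ otherwise}.\tag{B.8}$$

The random slopes are $\mathcal F_{t-1}$-measurable and occur at dates $t-j\ge t-1-\ell$. The path therefore has foresight $\ell$. By construction $y_{t-1}$ equals the residual, so $\|y_{t-1}\|^2\sim\chi^2_{n-m'}$.

The data at dates other than $t$ do not involve $b$ or $u_t$. Given these data, $y_t\sim N(by_{t-1},I_n)$. If $m\ge n$, then $y_{t-1}=0$ and the law of the panel does not depend on $b$. This proves part (2).

If $m<n$, give $b$ the prior $N(0,v)$. The posterior is normal with precision $\|y_{t-1}\|^2+1/v$. Among intervals of length $2x$, the one centred at the posterior mean has the largest posterior probability. Letting $v\to\infty$ shows that every estimator satisfies

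$$\sup_{\mathcal P_0(\ell)}\mathbb P(|\check\beta_t-\beta_t|>x)\ge\mathbb P(|\mathsf t_\nu|>x\sqrt\nu).\tag{B.9}$$

Student tails dominate normal tails, so $\mathfrak R_t\ge\Phi^{-1}(1-\eta/2)/\sqrt\nu$. This completes the lower bound in part (1).

**Step 2: the upper bound in part (3).** Let $k=1$ and $p\ge m+1=\min\{\ell+2,t\}$. By Lemma 3.1, $M$ is $\mathcal F_{t-2}$-measurable, and its rank is at least $\nu_p=n-p+1$.

Take $p=m+1$ and a model in $\mathcal P_0(\ell)$. The error is $(Mu_{t-1})'u_t/\|Mu_{t-1}\|^2$. Given $M$, this is a standard normal variable divided by the square root of an independent chi-squared variable with at least $\nu$ degrees of freedom. The bound (B.9) is therefore attained.

**Step 3: the upper bound in part (1).** The stated $p$ satisfies $p\ge m+1$, $\nu_p\ge\nu/2$ and $p-2\ge K$. Regularity gives

$$h\le\frac K{p-2}\le1,\qquad h\le3K\left(\frac1t+\frac2n\right).$$

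Fix $s\in\{t-1,t\}$, and take weights $w_j$ for $F_s$ as in (3.2). If they all vanish, then $\alpha_s=0$. Otherwise let $\psi=\sum_jw_ju_j$, so that $M\alpha_s=-M\psi$. Let $M_2$ be the annihilator of the space

$$\Big\{\sum_{j\in\mathcal S_t}g_je_j:\ \sum_{j\in\mathcal S_t}g_jw_j\sigma_j^2=0\Big\}.$$

This space has dimension $p-3$ almost surely. By Gaussianity it is independent of $\psi$. It also lies in the span of the controls, so $\|M\psi\|\le\|M_2\psi\|$. Hence

$$\mathbb E\|M\alpha_s\|^2\le2h(n-p+3)\le6h\nu_p.\tag{B.10}$$

By (3.1),

$$\hat\beta_t-\beta_t=\frac{(Me_{t-1})'u_t}{\|Me_{t-1}\|^2}+\frac{\alpha_{t-1}'M\alpha_t+u_{t-1}'M\alpha_t}{\|Me_{t-1}\|^2}.$$

Given $\mathcal F_{t-2}$, the denominator is $\sigma_{t-1}^2$ times a noncentral chi-squared variable, so it stochastically dominates $\chi^2_{\nu_p}$. It therefore exceeds $c_\eta\nu_p$ with probability at least $1-\eta/3$, for some $c_\eta>0$.

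The first term is an $N(0,\sigma_t^2)$ variable divided by $\|Me_{t-1}\|$. By (B.10), the second numerator has expected absolute value at most $6h\nu_p+\sqrt{12h\nu_p}$. Markov's inequality now bounds the error by a constant multiple of $\nu_p^{-1/2}+h$, with probability at least $1-\eta$. This is $\lesssim\nu^{-1/2}+1/t$. □

**Proof of Theorem 3.4.** Let $J=\min\{\lfloor(m-1)/n\rfloor,n\}$ and $R_0=u_{t-1}$. For $l=1,\ldots,J$, define recursively

$$\gamma_j=-\frac{\|R_{l-1}\|}{2n}\operatorname{sign}(R_{l-1}'u_{t-1-j})\quad\text{for }(l-1)n<j\le ln,$$

$$R_l=R_{l-1}+\sum_{(l-1)n<j\le ln}\gamma_ju_{t-1-j}.$$

The shocks in block $l$ are independent of $R_{l-1}$. Split them into components parallel and orthogonal to $R_{l-1}$. This shows that $\|R_l\|^2/\|R_{l-1}\|^2$ has the law of

$$\Big(1-\frac1{2n}\sum_{j=1}^n|g_j|\Big)^2+\frac{\chi^2_{n-1}}{4n},$$

where the $g_j$ are i.i.d. $N(0,1)$. This quantity concentrates exponentially fast around

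$$\big(1-1/\sqrt{2\pi}\big)^2+1/4<0.62<(4/5)^2.$$

Let $G$ be the event that $\|R_0\|\le2\sqrt n$ and $\|R_l\|\le\frac45\|R_{l-1}\|$ for all $l\le J$. Then $\mathbb P(G^c)\le C(n+1)e^{-n/C}$ for an absolute constant $C$.

Put $\gamma_0=1$. On $G$, the numbers $|\gamma_j|$ are nonincreasing and almost surely positive. Define the path on $G$ by (B.8) with $m'=Jn$, and set all slopes other than $\beta_t$ to zero off $G$. For $|b|\le1$, this model belongs to $\mathcal P_1(\ell)$. On $G$ it has

$$\|y_{t-1}\|=\|R_J\|\le2\sqrt n\,(4/5)^J.$$

For $b>0$, the total variation distance between the models with $\beta_t=b$ and $\beta_t=-b$ is therefore at most $\mathbb P(G^c)+2b\sqrt n(4/5)^J$. Choose

$$b=\frac{1-2\eta}4\min\left\{1,\frac{(5/4)^J}{\sqrt n}\right\}.$$

For large $n$ the distance is below $1-2\eta$, so $\mathfrak R_t\ge b$. Either $J\ge m/n-1$, or $J=n$ and the minimum equals one. The claim follows in both cases. □

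**Proof of Corollary 3.1.** Necessity follows from Proposition 3.1(1) with $\theta=1$ at date $t_0$. For sufficiency, apply Theorem 3.1 under Assumption 2(b), with $k_t=1$ and $p_t=\min\{t,\lceil n/2\rceil+2\}$. Regularity gives $h_t\lesssim1/t_0+1/n$. □

## C Useful technical tools

**Lemma C.1** (Hanson–Wright inequality; Rudelson and Vershynin, 2013, Theorem 1.1). *Let $v$ have independent mean-zero coordinates with $\mathbb Ee^{sv_i}\le e^{b_*s^2}$ for all $s$. For any fixed matrix $A$ and $x>0$, with probability at least $1-2e^{-x}$,*

$$|v'Av-\mathbb Ev'Av|\lesssim\|A\|_F\sqrt x+\|A\|x.$$

**Lemma C.2.** *Under Assumption 1, let $\mathbf U\in\mathbb R^{n\times kd}$ collect the shocks at $k$ distinct dates, and let $P$ be a projection independent of $\mathbf U$. With probability at least $1-(nT)^{-3}$:*

*(1) $\|\mathbf U'P\mathbf U-\mathbb E(\mathbf U'P\mathbf U\mid P)\|\lesssim\sqrt{(k+\Lambda)\operatorname{rank}P}+k+\Lambda$. The conditional mean has eigenvalues $\asymp\operatorname{rank}P$.*

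*(2) Every submatrix formed by $k$ rows of $P\mathbf U$ has norm $\lesssim\sqrt{k\Lambda}$.*

*In particular, for a projection $P$ or a vector $v$ independent of $U_s$, each of the following holds with that probability:*

$$\|PU_s\|\lesssim\sqrt{\operatorname{rank}P+\Lambda},\qquad\|v'U_s\|\lesssim\|v\|\sqrt\Lambda.\tag{C.1}$$

*Proof.* Condition on $P$. For a unit vector $g$, the coordinates of $\mathbf Ug$ are independent and sub-Gaussian, with variances in $[b_*^{-1},2b_*]$. This gives the claim about the conditional mean.

The unit sphere of $\mathbb R^j$ has a $1/4$-net of size at most $9^j$. The norm of a matrix is at most twice the maximum absolute value of its bilinear form over such nets, or of its quadratic form if the matrix is symmetric (Vershynin, 2018, Sections 4.2 and 4.4).

For (1), apply Lemma C.1 to $g'\mathbf U'P\mathbf Ug$ with $x=C(k+\Lambda)$, and take a union bound over the net.

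For (2), Lemma C.1 with a rank-one matrix gives $|v'P\mathbf Ug|\lesssim\sqrt{1+x}$ for unit vectors $v$ and $g$. Take $x=Ck\Lambda$, and take a union bound over at most $n^k$ supports for $v$ and the two nets.

The bounds (C.1) are part (1) with $k=1$. □

**Lemma C.3** (Jing, Shao and Wang, 2003, Theorem 2.3). *Let $X_i$ be independent with mean zero, positive variance and finite third moment. Put $D=(\sum_i\mathbb EX_i^2)^{1/2}/(\sum_i\mathbb E|X_i|^3)^{1/3}$. For $0\le x\le D$ and an absolute constant $C$,*

$$\left|\frac{\mathbb P\big(\sum_iX_i\ge x(\sum_iX_i^2)^{1/2}\big)}{1-\Phi(x)}-1\right|\le C\left(\frac{1+x}D\right)^3.$$
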